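# Online variance minimization with polylogarithmically many qubits

Claude

*Autonomous unpublished manuscript*

**Abstract** In online variance minimization over the unit sphere, a learner chooses an $n\times n$ density matrix $W^{t-1}$, receives a covariance matrix $C^t$ and incurs loss $\operatorname{tr}(W^{t-1}C^t)$. Warmuth and Kuzmin observed that this loss is the expected outcome of a quantum measurement, whereas their Matrix Hedge update is not a physical evolution. We show that a physical evolution can solve the problem, and that it needs exponentially less memory than any classical algorithm. For every $\varepsilon>0$ we construct a learner that sees each $C^t$ once, keeps $\operatorname{polylog}(nT)$ qubits between trials, and has regret $O(n^{1/3}T^{2/3+\varepsilon})$ on every sequence of $T$ bounded covariance matrices. Its parameter $W^{t-1}$ is the state of one of its subsystems. A classical learner needs $\Omega(n)$ bits to have regret below $T/2$. Our algorithm selects among particles whose losses are counted by quantum pointers. The analysis rests on an operator inequality showing that every direction against which the algorithm does badly is well represented among the surviving particles.

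**Keywords** Online learning · Density matrix · Matrix Hedge · Online PCA · Memory–regret tradeoff · Quantum memory

## 1 Introduction

A learner that competes with $n$ experts does not have to store a weight for each of them. Peng and Rubinstein (2023) showed that $\operatorname{polylog}(nT)$ bits suffice for regret $\tilde O(\sqrt{nT})$ over $T$ trials. Such a result is conceivable because the name of an expert has only $\log n$ bits.

In variance minimization over the unit sphere (Warmuth and Kuzmin 2012), the experts are replaced by all unit vectors $u\in\mathbb R^n$. In trial $t$ the learner chooses a density matrix $W^{t-1}$ and then receives a real symmetric matrix $0\preceq C^t\preceq I$. Its regret is

$$\underbrace{\sum_{t=1}^T\operatorname{tr}(W^{t-1}C^t)}_{L_{\rm alg}}-\min_{\|u\|=1}\underbrace{\sum_{t=1}^Tu^\top C^tu}_{L_u}.$$

Up to a change of sign, this is online PCA with one component. Matrix Hedge has regret $O(\sqrt{T\log n})$ and stores order $n^2$ numbers. Merely naming a direction takes $\Omega(n)$ bits, so the theorem of Peng and Rubinstein has no classical counterpart here.

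A particle with $n$ levels, however, holds a direction in $\log n$ qubits. Warmuth and Kuzmin asked whether algorithms like theirs have a quantum-mechanical meaning. We take the question literally. Can a quantum system, not much larger than one such particle, have small regret?

There are several obstacles. The update must be linear in the state. A good direction cannot be copied once it is found, and its loss cannot be observed without disturbing it. The past matrices are gone, so no operation involving them can be repeated or undone.

Nevertheless the answer is yes. For every $\varepsilon>0$, a memory of $\operatorname{polylog}(nT)$ qubits suffices for

$$L_{\rm alg}\le \min_uL_u+O\big(n^{1/3}T^{2/3+\varepsilon}\big).\tag{1.1}$$

The sequence is arbitrary but fixed in advance. We assume no distribution, eigenvalue gap or commutativity. If the $C^t$ are read as Hamiltonians, then the average energy of the particle is at most the ground energy of the average Hamiltonian plus a vanishing term, however erratic the driving is.

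### 1.1 Holding versus describing a density matrix

Our learner holds $W^{t-1}$ as a quantum state and does not know its entries. As in the original problem, it is charged the expectation $\operatorname{tr}(W^{t-1}C^t)$, and this charge does not collapse the state. Every measurement that the learner itself makes has its full physical effect.

Operationally, a referee may stop the process at one trial that the learner does not know, take the particle, and measure it with $C^t$. For a uniformly random trial the expected outcome is $L_{\rm alg}/T$. We do not claim that a fresh copy can be given away in every trial. The classical lower bound holds under the same convention.

### 1.2 Relation to previous work

Memory bounds for experts were introduced by Srinivas et al. (2022). They showed that $S$ bits force regret $\Omega(\sqrt{nT/S})$ once $T\ge n/S$. Peng and Zhang (2023) gave the first algorithm with sublinear memory for arbitrary sequences, and Peng and Rubinstein (2023) matched the lower bound up to logarithms.

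We borrow two ideas from the last paper. Candidates are handed from short time scales to long ones, and the candidates that set a benchmark are kept apart from those judged by it. The classical analyses rely on reading the loss of a stored expert without changing the expert, which is impossible here.

For the matrix problem, Gong et al. (2025) raise the question of memory–regret tradeoffs. The best previous result that we know is regret $O(\sqrt{T\log n\log T})$ with one stored vector and one scalar (arXiv:2612.21107). Its linear memory is essentially optimal for classical learners.

Online learners of quantum states (Aaronson et al. 2018) keep classical descriptions. Quantum algorithms for semidefinite programming (Brandão and Svore 2017) prepare the Matrix Hedge state on few qubits, but they need renewed access to all past matrices.

Exponential savings from quantum memory are known for other streaming problems (Le Gall 2006; Gavinsky et al. 2008; Kallaugher et al. 2024). Closest to our setting, Zhao et al. (2026) perform dimension reduction with polylogarithmically many qubits. They obtain classical outputs, but assume random samples, a spectral gap and a guiding vector.

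Our pointers are those of von Neumann's measurement model. Their tradeoff between precision and disturbance is familiar from weak measurements (Aharonov et al. 1988). Attaching a random complex parameter to a product of noncommuting matrices is suggested by the multivariate Golden–Thompson inequality of Sutter et al. (2017), although we do not use that inequality. Lemma A.2 is a one-sided propagation estimate in the spirit of Lieb and Robinson (1972).

### 1.3 Outline of the paper

Section 2.1 defines the model and Sect. 2.2 gives the algorithm. Section 2.3 explains the argument for diagonal matrices, and Sect. 2.4 proves the bound in general. Section 3 contains two short lower bounds, and Sect. 4 lists what remains open. The proof of the key lemma is in Appendix A.

## 2 Variance minimization with a small quantum memory

### 2.1 Definitions

A *channel* is a completely positive, trace preserving linear map (Nielsen and Chuang 2000). A *learner with $S$ qubits* has a memory state $\rho^t$ of dimension $2^S$. It predicts and updates by

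$$W^{t-1}=\mathcal R^t(\rho^{t-1}),\qquad \rho^t=\Phi^t_{C^t}(\rho^{t-1}).$$

The readout channel $\mathcal R^t$ does not depend on the data, and the update channel depends on it only through $C^t$. All classical variables and stored random bits count toward $S$. By dilating the readout to an isometry, and undoing this before the update, we can make $W^{t-1}$ the state of a subsystem of a memory with $O(S+\log n)$ qubits. A learner is *classical* if its memory is always diagonal.

**Reduction to projectors.** On receiving $C^t$, draw $\xi$ uniformly from $[0,1]$. Let $G^t$ project onto the eigenvectors of $C^t$ with eigenvalue at most $\xi$. Then $\mathbb E\,G^t=I-C^t$, independently of the past. It therefore suffices to fix real orthogonal projectors $G^1,\dots,G^T$ and a unit vector $u$, and to compare the *gain* $\sum_t\operatorname{tr}(W^{t-1}G^t)$ with $\sum_tu^\top G^tu$.

**Parameters.** Let $n\ge2$ and $T=R^K$, with integers $R\ge2$ and $K\ge1$. For a parameter $1\le s\le n$, put

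$$\Lambda=5\ln(nT),\qquad m=\lceil10R(s+\Lambda)\rceil .$$

Constants in $O(\cdot)$ are absolute unless stated otherwise. For a complex row vector $r$ and a matrix $\Omega\succeq0$, write $\|r\|_\Omega^2=r\Omega r^\dagger$. Matrix norms are spectral norms. For $f$ on $\mathbb Z$, let $\nabla f(d)=f(d+1)-f(d)$ and $\nabla^2f(d)=f(d+1)-2f(d)+f(d-1)$.

**Counting the gain.** For an interval $J$ of trials define

$$U_J(z)=\prod_{t\in J}(I-G^t+zG^t)=\sum_{d=0}^{|J|}z^dU_{J,d},\qquad U_J(z;f)=\sum_df(d)z^dU_{J,d},$$

with later trials on the left. The matrix $U_J(z)$ is unitary for $|z|=1$, so $\|U_{J,d}\|\le1$. Also $U_J(1)=I$ and $U_J'(1)=\sum_{t\in J}G^t$.

A *particle* is an $n$-level system, and a *pointer* is an integer register. A pointer *of width $w$ placed at $B$* is in the uniform superposition of $B-w+1,\dots,B$. In trial $t$, a particle with *phase* $z$ and its pointer undergo the unitary

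$$(I-G^t)\otimes 1+zG^t\otimes\mathrm{Shift},\qquad \mathrm{Shift}\,|x\rangle=|x+1\rangle .\tag{2.1}$$

If this is done throughout $J$ and the pointer is then read, the outcome $x$ has Kraus operator

$$M_{w,x}=w^{-1/2}\,U_J\big(z;\mathbf 1\{0\le B+d-x<w\}\big).\tag{2.2}$$

Define the *tent* $\Delta_{w,a}(d)=(1-|d-a-w|/w)_+$, which is supported on $a<d<a+2w$. Counting terms gives

$$U_J(z;\Delta_{w,a})=w^{-1/2}\sum_{x=B+a+1}^{B+a+w}M_{w,x}.\tag{2.3}$$

This is a matrix element of a unitary between two unit pointer states, so its norm is at most one.

Linear interpolation at the nodes $a,a+1,a+2,a+4,\dots$ gives,for integers $d$,

$$\mathbf 1\{d>a\}=\Delta_{1,a}(d)+\sum_{w=1,2,4,\dots}\Big(\Delta_{w,a+w}(d)+\tfrac12\Delta_{w,a+2w}(d)\Big).\tag{2.4}$$

For $a\ge0$ and $d\le T$ only widths $w\le T$ contribute. Hence $\|U_J(z;\mathbf 1\{d>a\})\|=O(\Lambda)$ for $a\ge0$.

### 2.2 Algorithm and motivation

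The algorithm, which we call *Pointer Hedge*, holds a tournament among random particles. A particle advances when its pointer beats those of an independent group of rivals. Few particles can do so, which keeps the memory small. The algorithm predicts by hedging over the rivals, so it gains almost as much as the best of their pointers shows.

Narrow pointers are precise and wide pointers are gentle. We choose the width at random.

Arrange the trials in an $R$-ary tree. A *block* of level $k$ is an aligned interval of length $R^k$, and the *top block* has level $K$. When a block $J$ ends, it emits some particles and an integer *certificate* $b_J$ to its parent. For the children $J_1,\dots,J_R$ of $J$, write $b_j=b_{J_j}$ and $B_j=b_1+\dots+b_j$.

Let $\pi$ be the distribution on the $2T$-th roots of unity with

$$\pi(\omega)\ \propto\ \min\{T,\,1/|1-\omega|\}.$$

Its normalizing sum is $O(T\Lambda)$. A *fresh* particle has state $I/n$ and carries a classical list of phases. The list is generated by $z_K=1$ and $z_{k-1}=z_k\omega_k$, with independent $\omega_k\sim\pi$.

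A block of level $0$ has certificate $0$ and emits a Poisson number of fresh particles, with mean $s$. A block $J$ of level $k\ge1$ works as follows.

1. Each particle emitted by child $j$ independently becomes *active* with probability $1/3$, *passive* with probability $1/3$, or *carried* with probability $1/(3R)$. Otherwise it is discarded.
2. An active or passive particle gets a pointer placed at $B_j$. The width is uniform among the powers of two in $[1,T]$. In each remaining trial of $J$, the pair undergoes (2.1) with $z=z_{k-1}$.
3. A carried particle has no pointer. In each remaining trial it undergoes $I-G^t+z_{k-1}G^t$.
4. After the particles of the last child have been received, all pointers of $J$ are read. The *threshold* $\theta_J$ is the maximum of $B_R$ and the active readings. The certificate is
$$b_J=\Big(\theta_J-\big\lceil\sqrt{|J|}\,(1+\ln(m+1))\big\rceil\Big)_+ .$$
5. The block emits the passive particles whose readings exceed $\theta_J$, all carried particles, and a Poisson number of fresh particles with mean $s$.

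By induction, $0\le b_J\le\theta_J\le|J|$. If any block receives more than $m$ particles, the algorithm *aborts* and predicts $I/n$ from then on. The *uncapped process* is the same process without this rule.

It remains to give the readout. At any time one block of each level is open. For the open block of level $k$, let $\eta=R^{-k/2}$. Let $t_k$ be the number of its elapsed trials, $B$ the sum of the certificates of its finished children, and $A$ the set of its active particles. Define functions of the pointer positions $x_i$ by $P_0=0$ and

$$Z_k=(m+1-|A|)\,e^{\eta(B+P_{k-1})}+\sum_{i\in A}e^{\eta x_i},\qquad P_k=\Big(\frac1\eta\ln\frac{Z_k}{m+1}-\eta t_k\Big)_+ .\tag{2.5}$$

The readout channel is controlled on the pointer positions and starts at level $K$. At level $k$ it outputs particle $i\in A$ with probability $e^{\eta x_i}/Z_k$, and otherwise descends one level. At level $0$ it outputs $I/n$.

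There are at most $Km$ stored particles. Each takes $O(\Lambda^2)$ qubits together with its pointer and phases. So the memory is $O(R(s+\Lambda)\Lambda^3)$ qubits.

### 2.3 Proof methodology in the expert setting

This section serves only as motivation. Suppose that the $G^t$ are diagonal and all pointers have width one. Fix an expert, and let $Y_j$ be its gain in child $j$ minus $b_j$. A copy of this expert received from child $j$ finishes with reading $V_j=B_R+\sum_{i>j}Y_i$.

Suppose that the total gain $V_0$ exceeds $\theta_J$, and let $j^*$ be the first index with $V_{j^*}\le\theta_J$. Then

$$V_0-\theta_J\le Y_{j^*}+\sum_{j<j^*}Y_j .$$

Passive copies from all children $j<j^*$ advance, and the carried particles account for child $j^*$. Thus if regret against the expert in the children forces copies to be emitted, the same is true of the parent. Since the top block emits few copies, its regret is small.

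For general matrices, the numbers $u^\top U_{J,d}u$ can be negative, and a particle in state $u$ can be destroyed by its own pointer. No single direction can be followed through the tree. We therefore replace the excess gain by the operator $U_J(z;(d-b_J-D)_+)$ and control it in all directions and at all phases at once.

### 2.4 Relative loss bounds in the matrix setting

We first check that the algorithm earns its certificate.

**Lemma 2.1** *The expected gain of Pointer Hedge is at least $\mathbb E[b_{\rm top}\mathbf 1\{\text{no abort}\}]$.*

*Proof* We use $P_K$ as a potential. It starts at zero, and we set it to zero on abort.

Suppose that in one trial the active positions $x_i$ increase by numbers $g_i\in\{0,1\}$. Let $\gamma_k\in[0,1]$ be the average of the $g_i$ under the selection rule started at level $k$, where reaching level $0$ counts as zero. We claim that $P_k$ increases by at most $\gamma_k$.

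This is clear for $k=0$. Given the claim for $k-1$, the inequality $e^{\eta g}\le1+(e^\eta-1)g$ on $[0,1]$ shows that $\ln Z_k$ increases by at most

$$(e^\eta-1)\gamma_k\le\eta\gamma_k+\eta^2.$$

The term $\eta t_k$ in (2.5) pays for $\eta^2$, and taking the positive part preserves the bound.

Now take for $g_i$ the observable $G^t$ on particle $i$. All the observables $x_i$ and $g_i$ commute, so they have a joint distribution. After (2.1), the positions are distributed as $x_i+g_i$. Moreover, $\mathbb E\gamma_K$ is at most the expected gain of the readout. So $\mathbb EP_K$ increases by at most that gain.

It remains to consider the operations between trials. Reading a pointer does not change $\mathbb EP_K$. When a block $J$ of level $k$ closes, $Z_k\ge e^{\eta\theta_J}$, and hence $b_J\le P_k$. The new block of that level has $P_k=0$, so the quantity $B+P_k$ in the parent does not increase. Each new active pointer is at most the updated $B$, so adding it does not increase $Z_{k+1}$. Higher potentials are monotone in lower ones. Finally, $b_{\rm top}\le P_K$ at the end. □

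We next describe the emitted particles. For a block $J$, let $U_{>j}$ be the polynomial of the trials after child $j$. Let

$$\mathcal S_{j,z}(\Omega)=\mathbb E_w\sum_{x>\theta_J}M_{w,x}\Omega M_{w,x}^\dagger,$$

where $M_{w,x}$ is (2.2) for $U_{>j}$ and $B=B_j$. This map describes the successful passive particles.

Put $\Omega_J(z)=(s/n)I$ at level $0$. At higher levels, with $\Omega_j=\Omega_{J_j}$, put

$$\Omega_J(z)=\frac snI+\frac13\sum_{j=1}^R\sum_\omega\pi(\omega)\Big[\mathcal S_{j,z\omega}\big(\Omega_j(z\omega)\big)+\frac1RU_{>j}(z\omega)\,\Omega_j(z\omega)\,U_{>j}(z\omega)^\dagger\Big].\tag{2.6}$$

These matrices are functions of the *history* of $J$, by which we mean the thresholds of $J$ and its descendants.

**Lemma 2.2** *The algorithm aborts with probability at most $1/T$. In the uncapped process, $\mathbb E\|\Omega_{\rm top}(1)\|\le3$.*

*Proof* Work in the uncapped process. Mark each particle by its phases and by its state conditional on its own readings. We claim that, given the history of a block $J$ of level $k$:

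- the emitted particles form a Poisson process;
- the expected sum of the states of those with phases $(z_k,\dots,z_K)$ is $\Pr(z_k,\dots,z_K)\,\Omega_J(z_k)$.

This holds at level $0$. For the induction step, condition on the histories of the children, which run independently. Particles are processed independently. By the marking theorem (Kingman 1993), the active, passive and carried particles form independent Poisson processes, and the first two have the same law.

The threshold $\theta_J$ depends only on the active process, so conditioning on it leaves the other two unchanged. The claim now follows from (2.6) and $\Pr(z_{k-1},\dots,z_K)=\pi(z_{k-1}/z_k)\Pr(z_k,\dots,z_K)$.

Let $\nu(x)$ be the mean number of passive readings above $x$, given the histories of the children, and let $\nu_J=\nu(\theta_J)$. For $y>0$, let $x^*$ be the largest integer with $\nu(x^*)>y$, if there is one. The event $\nu_J>y$ requires that no active reading exceed $x^*$. Therefore

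$$\Pr(\nu_J>y)\le e^{-y},\qquad \mathbb E\nu_J\le1 .$$

The conditional mean number of emitted particles satisfies

$$\mu_J=s+\nu_J+\frac1{3R}\sum_j\mu_{J_j}.$$

If all the values $\nu$ in the subtree of $J$ are at most $\Lambda$, then $\mu_J\le\frac32(s+\Lambda)$. A block whose children all satisfy this bound receives a Poisson number of particles with mean at most $0.15m$. That number exceeds $m$ with probability at most $(0.15e)^m\le e^{-\Lambda}$. There are fewer than $T$ blocks of positive level, so the probability of an abort is at most $2Te^{-\Lambda}\le1/T$.

Finally, let $\alpha_J$ be the average of $\|\Omega_J(z_k)\|$ over the law of $z_k$. Bounding the norm of the passive term in (2.6) by its trace gives

$$\alpha_J\le \frac sn+\nu_J+\frac1{3R}\sum_j\alpha_{J_j}.$$

So $\mathbb E\alpha_J\le3$ by induction. At the top, $z_K=1$. □

The next lemma is the heart of the analysis. It is deterministic and is proven in Appendix A.

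**Lemma 2.3** *There is $\kappa=O(\Lambda^7)$, with $\kappa\ge1$, such that the following holds with $c_k=(n/s)(\kappa R^2)^k$. For every block $J$ of level $k$, every history, every $|z|=1$, every row vector $r$ and every integer $D\ge0$,*

$$(D+1)\,\big\|r\,U_J\big(z;(d-b_J-D)_+\big)\big\|^2\le c_k\,\|r\|^2_{\Omega_J(z)} .\tag{2.7}$$

The left side controls the gain of a fixed direction, although the coefficients $u^\top U_{J,d}u$ are not probabilities.

**Lemma 2.4** *For every real unit vector $u$ and every integer $a$,*

$$\sum_{t\in J}u^\top G^tu\le a+2\big\|u^\top U_J\big(1;(d-a)_+\big)\big\| .$$

*Proof* Write $f(z)=z^{-a}u^\top U_J(z)u=\sum_\delta f_\delta z^\delta$. The coefficients are real, $f(1)=1$, and $|f|\le1$ on the unit circle. Fejér's identity is

$$|\delta|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos\delta p}{1-\cos p}\,dp .$$

It follows that

$$\sum_\delta|\delta|f_\delta=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\operatorname{Re}f(e^{ip})}{1-\cos p}\,dp\ge0 .$$

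Hence

$$\sum_{t\in J}u^\top G^tu-a=\sum_\delta\delta f_\delta\le2\sum_\delta\delta_+f_\delta=2u^\top U_J\big(1;(d-a)_+\big)u .$$

The Cauchy–Schwarz inequality finishes the proof. □

**Theorem 2.1** *Let $T=R^K$ and $1\le s\le n$. Pointer Hedge uses $O(R(s+\Lambda)\Lambda^3)$ qubits. For every sequence $0\preceq C^t\preceq I$ and every unit vector $u$,*

$$L_{\rm alg}\le L_u+5\,(n/s)^{1/3}\,T^{2/3}\,\kappa^{K/3}+1,\qquad \kappa=O\big(\log^7(nT)\big).$$

*Proof* In the uncapped process put $Y=c_K\|\Omega_{\rm top}(1)\|$ and $D=\lfloor Y^{1/3}\rfloor$. Lemmas 2.3 and 2.4 give

$$\sum_tu^\top G^tu-b_{\rm top}\le D+2\sqrt{Y/(D+1)}\le3Y^{1/3}.$$

By Lemma 2.2 and Jensen's inequality, the expectation of the right side is at most $3(3c_K)^{1/3}\le5c_K^{1/3}$. Since $b_{\rm top}\le T$, Lemmas 2.1 and 2.2 show that the expected gain is at least $\mathbb Eb_{\rm top}-1$. Averaging over the random projectors turns gains back into losses. □

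We now tune the branching factor.

**Corollary 2.1** *Fix $0<\varepsilon<1/3$. For all $n$ and $T$ there is a learner with $O((\log nT)^{4+7/\varepsilon})$ qubits and regret $O(n^{1/3}T^{2/3+\varepsilon})$. The constants depend only on $\varepsilon$.*

*Proof* The bound is trivial for $T<n$ and for bounded $T$. Otherwise take $s=1$ and $R=\lceil(\ln T)^{7/\varepsilon}\rceil$. Pad the sequence with zero matrices to length $R^K<RT$. For large $T$ we have $\Lambda=O(\log T)$ and $\kappa\le R^{2\varepsilon}$. The regret is then $O(n^{1/3}(RT)^{2/3+2\varepsilon/3})$, and $R$ is polylogarithmic in $T$. □

The same tuning with larger $s$ gives regret $(n/S)^{1/3}T^{2/3+\varepsilon}$, up to polylogarithmic factors, for any $S$ between the memory of the corollary and $n$. Learning thus begins after about $(n/S)^{1+O(\varepsilon)}$ trials. This is close to the $n/S$ trials that a classical learner with $S$ bits needs for just $n$ experts.

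## 3 Lower bounds

Both arguments here use standard methods. The first shows that quantum memory is essential for Corollary 2.1.

**Theorem 3.1** *Every classical learner with $S$ bits has regret at least $T(1-3(S+1)/n)$ on some sequence.*

*Proof* Let $u$ be uniform on the sphere and let $C^t=I-uu^\top$ for all $t$, so that $L_u=0$. In a given trial, the prediction is a mixture of $2^S$ density matrices $W_x$ that do not depend on $u$. We may replace them by their real parts.

The even moments of $\sqrt n\,u_1$ are at most those of a standard Gaussian. By convexity,

$$\mathbb E\exp(nu^\top W_xu/4)\le\mathbb E\exp(nu_1^2/4)\le\sqrt2 .$$

Therefore $\mathbb E\max_xu^\top W_xu\le(4/n)\ln(2^S\sqrt2)\le3(S+1)/n$. Sum over the trials. □

The second is a hybrid argument combined with an information bound as in Nayak (1999). It shows that a polynomial dependence on $n$ cannot be avoided.

**Theorem 3.2** *Every learner with $S\ge1$ qubits has regret at least $\frac18\min\{T,\frac14\sqrt{n/S}\}$ on some sequence.*

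*Proof* Let $\rho^t$ be the average memory state when the $C^t$ are diagonal with independent uniform bits as entries. Let $\sigma_i^t$ be this state conditioned on $C^t(i,i)=0$.

The mutual informations between the memory and the $n$ bits of $C^t$ sum to at most $S\ln2$. By the quantum Pinsker inequality, the trace distance between $\sigma^t_i$ and $\rho^t$ is at most $\sqrt{S/n}$ on average over $i$.

Now choose $i$ uniformly and set $C^t(i,i)=0$ in all trials. Channels contract trace distance. So after $t$ trials the memory is at average distance at most $t\sqrt{S/n}$ from $\rho^t$, and

$$\mathbb EW^t(i,i)\le1/n+t\sqrt{S/n}.$$

For $0\le t\le\frac14\sqrt{n/S}$, the next expected loss is $\frac12(1-\mathbb EW^t(i,i))\ge\frac18$. Direction $i$ has loss zero. □

## 4 Conclusions

Variance minimization over the sphere can be carried out by a physical system of polylogarithmically many qubits, while classical learners need linear memory. Such a system cannot reproduce Matrix Hedge itself. By Theorem 3.2, regret $O(\sqrt{T\log n})$ at all horizons requires $\Omega(n/\log^2n)$ qubits.

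We have not determined the optimal rate. The exponent $2/3$ comes from one place in Appendix A: rare long jumps of a pointer in different children may add coherently. We do not know whether this effect is a real obstacle, or whether the rate $\tilde O(\sqrt{nT})$ of the expert setting can be reached.

It is also open whether the factor $T^\varepsilon$ can be removed, and whether sublinear regret is possible with this memory when the particle must be surrendered in every trial.

## Appendix A: Proof of Lemma 2.3

At level $0$ the left side of (2.7) vanishes for $D\ge1$. For $D=0$ it is at most $\|r\|^2$, which equals the right side.

Now fix a block $J$ of level $k\ge1$. Write $\theta=\theta_J$, $b=b_J$, $c=c_{k-1}$ and $U_j=U_{J_j}$, and assume (2.7) for the children. The fresh particles ensure that

$$R^2c\,\|r\|^2_{\Omega_J(z)}\ge|J|^2\|r\|^2 .\tag{A.1}$$

The first lemma says that the passive particles realize every filter of bounded variation that is supported above the threshold.

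**Lemma A.1** *Let $\Omega\succeq0$, and let $f:\mathbb Z\to\mathbb C$ vanish for $d\le\theta-B_j$. Then*

$$\|rU_{>j}(z;f)\|_\Omega^2\le O(\Lambda^2)\,\|\nabla f\|_1^2\,\|r\|^2_{\mathcal S_{j,z}(\Omega)} .$$

*Proof* For $a\ge\theta-B_j$, all outcomes in (2.3) exceed $\theta$. By the Cauchy–Schwarz inequality,

$$\|rU_{>j}(z;\Delta_{w,a})\|^2_\Omega\le\sum_{x>\theta}\|rM_{w,x}\|_\Omega^2 .$$

Note that $\theta-B_j\ge0$. The expansion (2.4) uses at most three such tents for each of the $O(\Lambda)$ possible widths. Hence

$$\|rU_{>j}(z;\mathbf 1\{d>a\})\|_\Omega\le O(\Lambda)\|r\|_{\mathcal S_{j,z}(\Omega)} .$$

Apply the triangle inequality to $f(d)=\sum_{a\ge\theta-B_j}\nabla f(a)\mathbf 1\{d>a\}$. □

The induction hypothesis concerns only gains above a certificate. We therefore need a propagation bound that involves only jumps to the right.

Consider finitely supported sequences $\Psi$ of row vectors, with the $\ell^2$ inner product. Let

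$$(\mathcal U\Psi)(x)=\sum_y\Psi(y)V_{x-y}$$

be a unitary convolution with finitely many nonzero matrices $V_\delta$. Write $\mathcal U^g$ for the convolution with coefficients $g(\delta)V_\delta$.

**Lemma A.2** *For $\lambda>0$ let $h(x)=1/(1+e^{-\lambda(x-x_0)})$ and $g(\delta)=(1-e^{-\lambda\delta})_+$. Put $H(\Psi)=\sum_xh(x)\|\Psi(x)\|^2$. Then*

$$H(\mathcal U\Psi)-H(\Psi)\le2\operatorname{Re}\big\langle h\,\mathcal U\Psi,\ \mathcal U^g\big((1-h)\Psi\big)\big\rangle .$$

*Proof* Let $\Psi'=\mathcal U\Psi$, and let $\Pi_a$ project onto positions $x>a$. By unitarity,

$$\begin{aligned}\|\Pi_a\Psi'\|^2&=\operatorname{Re}\langle\Pi_a\Psi',\mathcal U\Pi_a\Psi\rangle+\operatorname{Re}\langle\Psi',\Pi_a\mathcal U(1-\Pi_a)\Psi\rangle\\&\le\tfrac12\|\Pi_a\Psi'\|^2+\tfrac12\|\Pi_a\Psi\|^2+\operatorname{Re}\langle\Psi',\Pi_a\mathcal U(1-\Pi_a)\Psi\rangle .\end{aligned}$$

Rearrange, multiply by $2\nabla h(a)\ge0$, and sum over $a$. The operator $\sum_a\nabla h(a)\Pi_a\mathcal U(1-\Pi_a)$ has kernel $(h(x)-h(y))_+V_{x-y}$. For the logistic function,

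$$(h(x)-h(y))_+=h(x)\,g(x-y)\,(1-h(y)),$$

which proves the lemma. □

We combine the two lemmas to bound a single tent.

**Lemma A.3** *For integers $1\le v\le T$ and $a\ge\theta+8v$,*

$$\|rU_J(z;\Delta_{v,a})\|^2\le O(\Lambda^7)\,\frac{R^2c}{v^3}\,\|r\|^2_{\Omega_J(z)} .$$

*Proof* Assume $\|r\|=1$.

*Step 1: running a pointer backward through the children.* Put

$$q=\lfloor v/R\rfloor,\qquad\beta_j=B_j-(R-j)q-a+8v .$$

For $0\le j\le R$ define

$$\Psi_j(x)=v^{-1/2}\,rU_{>j}\big(z;\mathbf 1\{0\le\beta_j+d-x<v\}\big).$$

Here $U_{>R}=I$ and $U_{>0}=U_J$. Since $U_{>j-1}=U_{>j}U_j$, we have $\Psi_{j-1}=\mathcal U_j\Psi_j$. The unitary convolution $\mathcal U_j$ has coefficient $z^dU_{j,d}$ at the jump $\delta=d-b_j-q$. All the $\Psi_j$ have norm one.

Take $\lambda=\Lambda/v$ and $x_0=4v$ in Lemma A.2, and write $H_j=H(\Psi_j)$. Then $h\le e^{-\Lambda}$ on $x\le3v$. Since $B_R\le\theta$, the sequence $\Psi_R$ is supported on $x\le0$, and so $H_R\le e^{-\Lambda}$.

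By (2.3), $rU_J(z;\Delta_{v,a})$ is $v^{-1/2}$ times the sum of $\Psi_0(x)$ over $v$ positions $x>\beta_0+a\ge7v$. At these positions $h\ge1/2$. Therefore

$$\|rU_J(z;\Delta_{v,a})\|^2\le2H_0 .\tag{A.2}$$

*Step 2: short and long jumps.* Let $\chi(x)=\min\{1,x_+/v\}$. Split $g=g_{\rm s}+g_{\rm l}$, where $g_{\rm l}(\delta)=g(\delta)\chi(\delta-v)$. Thus $g_{\rm s}$ is supported on $0<\delta<2v$ and $g_{\rm l}$ on $\delta>v$. We have

$$\mathcal U_j^g\big((1-h)\Psi_j\big)=\mathcal U_j^{g_{\rm s}}\big((1-h)\chi\Psi_j\big)-\mathcal U_j^{g_{\rm l}}(h\chi\Psi_j)+\mathcal U_j^{g_{\rm l}}\Psi_j+E_j,\tag{A.3}$$

where

$$E_j=\mathcal U_j^{g_{\rm s}}\big((1-h)(1-\chi)\Psi_j\big)+\mathcal U_j^{g_{\rm l}}\big(-h(1-\chi)\Psi_j\big).$$

The first summand of $E_j$ is supported on $x<3v$. In the second, $h(1-\chi)\le e^{-\Lambda}$. Both convolutions have norm at most $|J_j|+1$. Hence $\|hE_j\|\le2(|J_j|+1)e^{-\Lambda}$.

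Let $\epsilon_j$ be the sum of the norms of the three main terms in (A.3). Since $h^2\le h$, Lemma A.2 gives

$$H_{j-1}-H_j\le2\sqrt{H_{j-1}}\,\epsilon_j+4(|J_j|+1)e^{-\Lambda}.$$

For $H^*=\max_jH_j$, summation yields $H^*\le2\sqrt{H^*}\sum_j\epsilon_j+9Te^{-\Lambda}$. It follows that

$$H_0\le H^*\le4R\sum_j\epsilon_j^2+18Te^{-\Lambda}.\tag{A.4}$$

*Step 3: applying the induction hypothesis.* The functions $h$, $\chi$ and $g$ are monotone and bounded by one, and their derivatives have total variation $O(\Lambda/v)$. By the product rule, each of $g_{\rm s}$, $g_{\rm l}$, $(1-h)\chi$ and $h\chi$ satisfies

$$\|\nabla\,\cdot\,\|_1=O(1),\qquad\|\nabla^2\,\cdot\,\|_1=O(\Lambda/v).\tag{A.5}$$

A function $\tilde g$ that vanishes for $\delta\le0$ has the expansion

$$\tilde g(\delta)=\sum_{D'\ge0}\nabla^2\tilde g(D')\,(\delta-D')_+ .$$

Apply (2.7) for child $j$ to each term, with $D=D'+q$. Always $D+1\ge v/R$, and for $g_{\rm l}$ only terms with $D'\ge v$ occur. So for every row vector $r'$ and every $|z'|=1$,

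$$\big\|r'U_j\big(z';\tilde g(d-b_j-q)\big)\big\|^2\le O(\Lambda^2)\,\frac{\Gamma c}{v^3}\,\|r'\|^2_{\Omega_j(z')},$$

where $\Gamma=R$ for $\tilde g=g_{\rm s}$ and $\Gamma=1$ for $\tilde g=g_{\rm l}$.

Each main term of (A.3) has the form $\mathcal U_j^{\tilde g}(\zeta\Psi_j)$, with $\zeta$ equal to $(1-h)\chi$, $h\chi$ or $1$. It is supported on at most $|J|+v\le2T$ consecutive integers. Its Fourier transform, taken as $\sum_x\omega^x(\cdot)(x)$, is

$$\omega^{\beta_j-b_j-q}\;rU_{>j}(z\omega;f_\omega)\;U_j\big(z\omega;\tilde g(d-b_j-q)\big),$$

where

$$f_\omega(d)=v^{-1/2}\sum_{y=0}^{v-1}\omega^{-y}\zeta(\beta_j+d-y).$$

Parseval's identity on the $2T$-th roots of unity gives

$$\|\mathcal U_j^{\tilde g}(\zeta\Psi_j)\|^2\le O(\Lambda^2)\,\frac{\Gamma c}{v^3}\cdot\frac1{2T}\sum_\omega\|rU_{>j}(z\omega;f_\omega)\|^2_{\Omega_j(z\omega)} .\tag{A.6}$$

*Step 4: recognizing the emitted particles.* Put

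$$\varphi(\omega)=\min\Big\{\sqrt v,\ \frac1{\sqrt v\,|1-\omega|}\Big\}.$$

Then $\varphi(\omega)^2\le\min\{T,1/|1-\omega|\}$. By the definition of $\pi$,

$$\varphi(\omega)^2/(2T)\le O(\Lambda)\,\pi(\omega).$$

First let $\zeta$ be $(1-h)\chi$ or $h\chi$. It vanishes on $x\le0$, so $f_\omega$ vanishes for $d\le\theta-B_j$. The triangle inequality gives $\|\nabla f_\omega\|_1\le\sqrt v\,\|\nabla\zeta\|_1$. For $\omega\ne1$, summation by parts in $y$ gives

$$\|\nabla f_\omega\|_1\le\frac{2}{\sqrt v\,|1-\omega|}\big(\|\nabla\zeta\|_1+v\|\nabla^2\zeta\|_1\big).$$

So $\|\nabla f_\omega\|_1=O(\Lambda)\varphi(\omega)$ by (A.5). Lemma A.1 now bounds the right side of (A.6) by

$$O(\Lambda^7)\,\frac{Rc}{v^3}\sum_\omega\pi(\omega)\,\|r\|^2_{\mathcal S_{j,z\omega}(\Omega_j(z\omega))}.$$

In the remaining term, $\zeta=1$ and $\Gamma=1$. Here $f_\omega$ is a constant of modulus at most $2\varphi(\omega)$. The right side of (A.6) is then at most

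$$O(\Lambda^3)\,\frac{Rc}{v^3}\sum_\omega\pi(\omega)\,\frac1R\,\|rU_{>j}(z\omega)\|^2_{\Omega_j(z\omega)} .$$

The last two sums are the passive and carried contributions to (2.6). Hence

$$\sum_j\epsilon_j^2\le O(\Lambda^7)\,\frac{Rc}{v^3}\,\|r\|^2_{\Omega_J(z)}.$$

Insert this into (A.4) and (A.2). The additive term is at most $v^{-3}$ and is absorbed by (A.1). □

*Proof of Lemma 2.3* Put $D^*=2(\theta-b)+16$. By the definition of the certificate, $D^*=O(\Lambda\sqrt{|J|})$.

Suppose first that $D\ge D^*$. Let $v_0$ be the largest power of two with $16v_0\le D$, and put $\theta'=b+D-8v_0$. Then $\theta'\ge\theta$.

For $v=v_0,2v_0,4v_0,\dots$, let $\psi_v$ be the piecewise linear function with values $0,1,0$ at $\theta'+8v$, $\theta'+16v$, $\theta'+32v$, and zero outside this range. Linear interpolation gives

$$(d-b-D)_+=\sum_v(16v-8v_0)\,\psi_v(d).$$

Each $\psi_v$ is a combination of $23$ tents $\Delta_{v,a}$ with $a\ge\theta+8v$ and coefficients in $[0,1]$. Those with $v>T$ vanish for $d\le|J|$. We also have $\sum_vv\cdot v^{-3/2}=O(v_0^{-1/2})$ and $v_0>D/32$. Lemma A.3 and the triangle inequality therefore give

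$$(D+1)\big\|rU_J\big(z;(d-b-D)_+\big)\big\|^2\le O(\Lambda^7)\,R^2c\,\|r\|^2_{\Omega_J(z)} .\tag{A.7}$$

Now suppose that $D<D^*$. The function $(d-b-D)_+$ differs from $(d-b-D^*)_+$ by a sum of at most $D^*$ steps $\mathbf 1\{d>a\}$ with $a\ge0$. Each step gives an operator of norm $O(\Lambda)$. The left side of (A.7) is thus at most twice its value at $D^*$, plus

$$O\big((D^*)^3\Lambda^2\big)\|r\|^2=O\big(\Lambda^5|J|^{3/2}\big)\|r\|^2 .$$

This term is absorbed by (A.1), so (A.7) holds for all $D\ge0$. Its implied constant does not depend on $k$ or $\kappa$. Taking $\kappa$ to be a sufficiently large absolute multiple of $\Lambda^7$ completes the induction. □
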